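\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xt}{\tilde{x}}

\title{A Sequential Discrepancy Principle under a Measurement Budget and the Exact Condition for Optimal Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a linear ill-posed equation of which only $n$ noisy scalar measurements can be taken. The best use of this budget depends on the unknown solution, so the discretization has to be adapted together with the regularization. We show that the price for this is a factor of either one or infinity. If the singular values satisfy $\sum_k(\sigma_k\sum_{j\le k}\sigma_j^{-1})^{-2}<\infty$, a sequential discrepancy principle asymptotically attains the error of the best spectral filter with the best allocation of the measurements, with constant one and for any noise of finite variance. If the series diverges, no method attains this error up to any constant. For polynomially ill-posed operators we adaptively obtain the exact minimax constant over all sequential designs, which is impossible for a design fixed in advance. For exponentially ill-posed operators adaptation is free under logarithmic source conditions, but not under H\"older-type ones.
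\end{abstract}

\section{Introduction}

Let $K:\X\to\mathcal{Y}$ be an injective compact operator with dense range between infinite-dimensional real Hilbert spaces, scaled such that $\|K\|\le1$. Its singular value decomposition $(\sigma_j,u_j,v_j)$, with $Kv_j=\sigma_ju_j$ and $\sigma_1\ge\sigma_2\ge\dots>0$, is assumed to be known. We want to recover $x\in\X$, with coefficients $x_j=(x,v_j)$, from
\begin{equation}\label{model}
Y_i=(Kx,\psi_i)+Z_i,\qquad \|\psi_i\|\le1,\qquad i=1,\dots,n.
\end{equation}
The $Z_i$ are i.i.d.\ with mean zero and variance one, and their distribution is otherwise unknown. A \emph{method with budget $n$} chooses each $\psi_i\in\mathcal Y$ from $Y_1,\dots,Y_{i-1}$ and an independent random seed, and finally returns a reconstruction $\xt$. It has a \emph{fixed design} if the $\psi_i$ depend on the seed only. Probabilities under the solution $x$ are written $\Pp_x$.

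Our starting point is the modified discrepancy principle of Jahn \cite{jahn1}. There all components $(Kx,u_j)$ are available at a noise level $\delta$. The discrepancy principle is applied to the first $m$ of them, and the resulting truncation level is maximized over $m\in\N$. This adapts to unknown smoothness with only two moments of the noise. As pointed out in \cite{jahn1}, the maximization over all $m$ cannot be carried out. In \eqref{model} this becomes a statistical obstacle, because $m$ components at noise level $\delta$ cost $m/\delta^2$ measurements. Every look at a fine discretization reduces the accuracy on the coarse ones. We ask whether optimal adaptation survives when all discretization levels have to be paid for.

To fix a benchmark, measure $u_j$ exactly $n_j$ times and estimate $x_j$ by $\lambda_j/\sigma_j$ times the mean. The mean squared error is $\sum_j(1-\lambda_j)^2x_j^2+\sum_j\lambda_j^2/(\sigma_j^2n_j)$. Among real $n_j\ge0$ with sum $n$, the Cauchy--Schwarz inequality shows that $n_j\propto\lambda_j/\sigma_j$ is best. Hence
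\begin{equation}\label{Rfil}
R_n^{fil}(x):=\inf_{1\ge\lambda_1\ge\lambda_2\ge\dots\ge0}\Big\{\sum_{j}(1-\lambda_j)^2x_j^2+\frac1n\Big(\sum_j\frac{\lambda_j}{\sigma_j}\Big)^2\Big\}
\end{equation}
is the error of an oracle which knows $x$ and selects both the allocation and the monotone filter (spectral cut-off, Tikhonov, Landweber or any other). With $V_k:=\sum_{j\le k}\sigma_j^{-1}$, the oracle restricted to spectral cut-off has the larger error
$$R_n^{cut}(x):=\min_{k\ge0}\Big\{\sum_{j>k}x_j^2+\frac{V_k^2}{n}\Big\}.$$
The main result (Theorem \ref{th1}) is that $R_n^{fil}$ can be attained with constant one if
\begin{equation}\label{cond}
\sum_{k=1}^\infty\frac{1}{(\sigma_kV_k)^2}<\infty,
\end{equation}
and that otherwise not even $R_n^{cut}$ can be attained with any constant. Condition \eqref{cond} holds for polynomially ill-posed operators, $\sigma_j^2=j^{-q}$, and fails for exponentially ill-posed ones, $\sigma_j^2=e^{-aj}$. For $\sigma_j^2=e^{-aj^\beta}$ with $0<\beta\le1$ one has $\sigma_kV_k\asymp k^{1-\beta}$, so it holds exactly for $\beta<1/2$.

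The mechanism is that checking a discrepancy is cheaper than reconstructing. On a block of $d$ comparable singular values, a random sign pattern reveals the size of the residual at a fraction $1/d$ of the cost of estimating the block to that accuracy. As in \cite{jahn1} we give priority to the finest level at which a discrepancy shows, and \eqref{cond} says that the costs of checking all levels are summable. Each check is a sequential test, so that the large number of checks causes no logarithmic factor.

Rates will be stated for the H\"older-type and logarithmic source sets
$$\X_{\nu,\rho}:=\{(K^*K)^{\nu/2}\xi:\|\xi\|\le\rho\},\qquad \X^{\log}_{p,\rho}:=\{(-\log K^*K)^{-p/2}\xi:\|\xi\|\le\rho\}.$$

When the noise level of every component is given, adaptation is well understood. We refer to \cite{cavtsy} for sharp results based on blockwise filters, a device which we use as well, to \cite{liwerner} for a recent Lepski-type rule, and to \cite{jahn2,jahn3} for further developments of \cite{jahn1}. Early stopping \cite{bhr} limits the number of inspected components, but their accuracy does not depend on this number. Repeated measurements of finitely many components are treated in \cite{hjp}. Optimal designs for a \emph{known} class of solutions are a classical subject of information-based complexity \cite{plaskota}. The closest work is that of Belitser \cite{belitser}, who optimizes Pinsker's linear minimax risk \cite{pinsker} over allocations fixed in advance and gives asymptotics for mildly ill-posed problems. That allocation depends on the smoothness class. We do not claim the optimization for a known class as new. Our contribution is to attain the optimum without this knowledge and to characterize when that is possible. We are not aware of an earlier result of either kind.

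Sequential designs have been studied extensively for sparse vectors \cite{acd,castro,hcn,tanczos}, and the idea of discarding empty regions after few measurements comes from there. Proposition \ref{prop:two} uses the divergence argument of Castro \cite{castro}. Estimating a norm with random signs goes back to \cite{ams}, our test is of Wald's type \cite{wald}, and Gaussian priors for exact lower bounds are taken from \cite{pinsker}.

\begin{remark}
As in \cite{jahn1}, the bounds hold in probability and the singular value decomposition is needed. Upper bounds are valid for every noise distribution, while lower bounds are proved for Gaussian noise. The results are asymptotic, and the numerical constants in the method are chosen for short proofs rather than for practical use.
\end{remark}

\section{Main Results}

We begin with the dichotomy for general $K$. Infima over $\xt$ range over all methods with budget $n$. The remainder $\Gamma_n/n$ in part (a) may be arbitrarily close to the parametric rate.

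\begin{theorem}\label{th1}
(a) Assume \eqref{cond} and let $\Gamma_n\to\infty$. There are methods with budget $n$, depending only on $K$ and $(\Gamma_n)$, such that for every noise distribution and all $\rho,\eps>0$
\begin{equation}\label{upper}
\sup_{\|x\|\le\rho}\Pp_x\Big(\|\xt-x\|^2>(1+\eps)R_n^{fil}(x)+\frac{\Gamma_n}{n}\Big)\to0\qquad\text{as }n\to\infty.
\end{equation}
(b) Assume that \eqref{cond} fails and that the noise is Gaussian. There is a sequence $\Gamma_n\to\infty$ such that for all $C,\rho>0$
\begin{equation}\label{lower}
\liminf_{n\to\infty}\inf_{\xt}\sup_{\|x\|\le\rho}\Pp_x\Big(\|\xt-x\|^2>C\Big(R_n^{cut}(x)+\frac{\Gamma_n}n\Big)\Big)\ge\frac12.
\end{equation}
\end{theorem}

Behind this stands a more general statement, which also shows what remains possible when \eqref{cond} fails. A \emph{weighted partition} is a partition of $\N$ into nonempty finite blocks $B_1,B_2,\dots$ together with weights $w_b$ satisfying
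$$\sum_{j\in B_b}\sigma_j^{-1}\le w_b\le c_b:=\sum_{j\in B_b}\sigma_j^{-2}.$$
The smallest admissible weights are called \emph{natural}. Larger ones impose a penalty on the oracle. We set
$$D_b:=\frac{w_b^2}{c_b},\qquad E_b=E_b(x):=\sum_{j\in B_b}x_j^2,\qquad w(S):=\sum_{b\in S}w_b,$$
and note that $1\le D_b\le w_b$ and $|B_b|\le w_b$. For natural weights and constant singular values on $B_b$ we have $D_b=|B_b|$. The blockwise oracle, which need not be monotone, has the error
\begin{equation}\label{Rn}
R_n(x):=\inf_{\lambda\in[0,1]^\N}\Big\{\sum_b(1-\lambda_b)^2E_b+\frac1n\Big(\sum_b\lambda_bw_b\Big)^2\Big\}.
\end{equation}

\begin{theorem}\label{th2}
Let a weighted partition be given.

(a) If $\sum_bD_b^{-1}<\infty$, then for every $\Gamma_n\to\infty$ there are methods, depending only on $K$, the weighted partition and $(\Gamma_n)$, for which \eqref{upper} holds with $R_n$ in place of $R_n^{fil}$, for every noise distribution and all $\rho,\eps>0$. If even $\sum_bD_b^{-1/2}<\infty$, they can be chosen to measure only the singular vectors $u_j$.

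(b) If $\sum_bD_b^{-1}=\infty$ and the noise is Gaussian, the conclusion of Theorem \ref{th1}(b) holds with $R_n$ in place of $R_n^{cut}$.
\end{theorem}

We now describe the method. Put $\Delta_b:=D_b$ in general (variant I), and $\Delta_b:=D_b^{1/2}$ if only singular vectors are to be measured (variant II). There is one parameter $\eps\in(0,1/10]$. Set $N:=n/\eps^6$ and fix $b_0\ge1$ with
\begin{equation}\label{b0}
\sum_{b>b_0}\Delta_b^{-1}\le\eps^{20}.
\end{equation}
For $\tau>0$ we define an estimator $U_b(\tau)$ of $E_b$. Measure each $u_j$ with $j\in B_b$ exactly $2\lceil1/(\tau\sigma_j)\rceil$ times, let $x_j',x_j''$ be the means of the two halves divided by $\sigma_j$, and put $U_b(\tau):=\sum_{j\in B_b}x_j'x_j''$.

A \emph{level} is a number $W\in\{1,2,4,\dots\}$ with $W\le N^{2/3}$. For a block with $w_b\le W$ let
$$\theta:=\frac{Ww_b}{N},\qquad \pi:=\frac{w_b}{W\Delta_b}\in(0,1].$$
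A \emph{trial} computes a number $U$ from fresh measurements. In variant I we draw independent uniform signs $g_j$, measure the unit vector $c_b^{-1/2}\sum_{j\in B_b}g_j\sigma_j^{-1}u_j$ exactly $\lceil N\pi\rceil$ times, and let $U$ be $c_b$ times the squared mean. In variant II we take $U:=U_b(\theta/\sqrt{c_b})$. The trial \emph{shows a discrepancy} if $U>64\theta$.

The \emph{test} $(b,W)$ repeats independent trials. Let $T_i$ be the number of discrepancies in the first $i$ trials minus $i/16$. The test ends as soon as $T_i\le-10$. If this has not happened after $\lceil512\log(4/\pi)\rceil$ trials, it ends and \emph{flags} $b$. The method has three steps.

\begin{enumerate}
\item Start with $S=\emptyset$. Go through the levels $W$ in decreasing order, and at each level through the blocks $b>b_0$ with $w_b\le W$ and $b\notin S$. If $w(S)>W$, leave this step. Otherwise run the test $(b,W)$ and add $b$ to $S$ if it is flagged. Leave this step also once $\lfloor\eps n\rfloor$ measurements have been used.
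\item For $b\in S$ compute $\tilde E_b:=\max(U_b(\tau),0)$ with $\tau=w(S)/(\eps n)$. Let $\tilde\lambda\in[0,1]^S$ be the minimizer (of least norm) of
$$\sum_{b\in S}(1-\lambda_b)^2\tilde E_b+\frac1n\Big(\sum_{b\in S}\lambda_bw_b\Big)^2.$$
Put $\tilde\lambda_b:=0$ for $b\notin S$ and $t:=\frac1n\sum_b\tilde\lambda_bw_b$.
\item If $\tilde\lambda_b>0$ and $j\in B_b$, measure $u_j$ afresh $n_j:=\lceil(1-5\eps)\tilde\lambda_b/(t\sigma_j)\rceil$ times and let $\xt_j$ be $\tilde\lambda_b/\sigma_j$ times the mean. If $j\in J_0:=B_1\cup\dots\cup B_{b_0}$, measure $u_j$ exactly $\lceil\eps n/|J_0|\rceil$ times and let $\xt_j$ be the mean divided by $\sigma_j$. All other coefficients of $\xt$ are zero.
\end{enumerate}
If the budget $n$ would be exceeded, the method stops and returns $0$. Theorem \ref{th2}(a) is obtained by letting $\eps=\eps_n$ tend to zero slowly.

The oracle \eqref{Rn} is linear and uses a fixed design. The next theorem shows that, for each individual solution, it cannot be beaten by sequential or nonlinear methods which are told the size of every block. Let $\Theta(x):=\{x':E_b(x')\le E_b(x)\text{ for all }b\}$, and note that $R_n(x')\le R_n(x)$ on this set.

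\begin{theorem}\label{th3}
Let the noise be Gaussian and the weights natural. Assume $\sum_b|B_b|^{-1}<\infty$ and $\max_{j,k\in B_b}\sigma_j/\sigma_k\to1$. For every $\eps>0$ there is $C_\eps$ such that for all $n\in\N$ and $x\in\X$
$$\inf_{\xt}\sup_{x'\in\Theta(x)}\Pp_{x'}\Big(\|\xt-x'\|^2\ge(1-\eps)R_n(x)-\frac{C_\eps}n\Big)\ge1-\eps.$$
\end{theorem}

We turn to the two standard types of ill-posedness. In both theorems $0<\nu_0<\nu_1$ and $\rho>0$ are arbitrary, and $0<\eps<1$.

\begin{theorem}\label{th4}
Let $\sigma_j^2=j^{-q}$ with $q>0$. Put $\mu:=q+2$, $s:=q\nu$ and
$$r_n^2:=\frac{\mu+s}{\mu}\,\rho^{\frac{2\mu}{\mu+s}}\left(\frac{4s}{\mu(\mu+s)^2\,n}\right)^{\frac s{\mu+s}}.$$
(a) There are methods which depend only on $K$ and measure only singular vectors, such that for every noise distribution
$$\sup_{\nu\in[\nu_0,\nu_1]}\sup_{x\in\X_{\nu,\rho}}\Pp_x\big(\|\xt-x\|^2>(1+\eps)r_n^2\big)\to0.$$
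(b) For Gaussian noise and every $\nu>0$,
$$\inf_{\xt}\sup_{x\in\X_{\nu,\rho}}\Pp_x\big(\|\xt-x\|^2\ge(1-\eps)r_n^2\big)\to1.$$
(c) For Gaussian noise there is $c>0$ such that, for $n$ large, every method with a fixed design satisfies
$$\sup_{\nu\in[\nu_0,\nu_1]}\sup_{x\in\X_{\nu,\rho}}\Pp_x\big(\|\xt-x\|^2\ge c(\log n)^{\frac s{\mu+s}}r_n^2\big)\ge\frac12.$$
\end{theorem}

For exponentially ill-posed operators and known $\nu$, spectral cut-off has squared error $O(n^{-\nu/(\nu+1)})$ on $\X_{\nu,\rho}$. For unknown $\nu$ a logarithm is lost, even by sequential designs.

\begin{theorem}\label{th5}
Let $\sigma_j^2=e^{-aj}$ with $a>0$, and let $\alpha>0$. There are methods depending only on $K$ and $\alpha$ such that for every noise distribution and every $p>0$
\begin{align}
\sup_{x\in\X^{\log}_{p,\rho}}\Pp_x\big(\|\xt-x\|^2>(1+\eps)\rho^2(\log n)^{-p}\big)&\to0,\label{exp1}\\
\sup_{\nu\in[\nu_0,\nu_1]}\sup_{x\in\X_{\nu,\rho}}\Pp_x\Big(\|\xt-x\|^2>C\Big(\frac{(\log n)^{1+\alpha}}n\Big)^{\frac\nu{\nu+1}}\Big)&\to0,\label{exp2}
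\end{align}
where $C=C(a,\alpha,\nu_0,\nu_1,\rho)$. For Gaussian noise no sequence of methods satisfies \eqref{exp1} with $1-\eps$ in place of $1+\eps$, and none satisfies \eqref{exp2} with $\alpha=0$ and a sufficiently small $C>0$.
\end{theorem}

\begin{remark}
If only singular vectors may be measured, Theorem \ref{th2} leaves a gap between the necessary condition $\sum_bD_b^{-1}<\infty$ and the sufficient condition $\sum_bD_b^{-1/2}<\infty$. We do not close it here. In the model \eqref{model} there is no gap.
\end{remark}

\section{Proofs}

All lower bounds rest on the following two propositions, in which the noise is Gaussian. Unused measurements are counted as $\psi_i=0$. We put
$$M_j:=\sum_{i=1}^n(\psi_i,u_j)^2,\qquad\text{so that}\quad\sum_jM_j\le n.$$

\begin{proposition}\label{prop:two}
For every method, the laws of the seed and the data satisfy
\begin{equation}\label{tv}
\|\Pp_0-\Pp_{hv_j}\|_{TV}\le\tfrac12|h|\sigma_j\sqrt{\E_0M_j}.
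\end{equation}
Let moreover $0<z_j\to\infty$ with $\sum_j(\sigma_jz_j)^{-2}=\infty$. Then the conclusion of Theorem \ref{th1}(b) holds with $R_n^{cut}$ replaced by any functional $\bar R_n\ge0$ with $\bar R_n(0)=0$ and $\bar R_n(hv_j)\le z_j^2/n$ for all $h$ and $j$.
\end{proposition}

\begin{proof}
By the chain rule, the Kullback--Leibler divergence of $\Pp_0$ from $\Pp_x$ equals $\frac12\E_0\sum_i(Kx,\psi_i)^2$. Pinsker's inequality gives \eqref{tv}.

Let $\Gamma_n\to\infty$ so slowly that the finite sets $J_n:=\{j:\Gamma_n\le z_j^2\le\sqrt n\}$ satisfy $\Lambda_n:=\sum_{j\in J_n}(\sigma_jz_j)^{-2}\to\infty$. Since $\sum_j\E_0M_j\le n$, some $j\in J_n$ has $\sigma_j^2z_j^2\,\E_0M_j\le n/\Lambda_n$. Take $x=hv_j$ with $h=3z_j\sqrt{C/n}$, which is at most $\rho$ for $n$ large. The errors tolerated in \eqref{lower} at $0$ and at $x$ are at most $z_j\sqrt{C/n}$ and $z_j\sqrt{2C/n}$, and their sum is less than $h$. So the two events of success are disjoint. By \eqref{tv} the two probabilities of failure add up to at least $1-\frac32\sqrt{C/\Lambda_n}$, which tends to $1$.
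\end{proof}

\begin{proposition}\label{prop:gauss}
Let $J\subset\N$ be finite. Let $x$ be random, with independent $x_j\sim\mathcal N(0,\gamma_j)$, $\gamma_j>0$, for $j\in J$ and $x_j=0$ otherwise. Put $\Phi:=\sum_{j\in J}(\gamma_j^{-1}+\sigma_j^2M_j)^{-1}$. For every method and $0<\eps<1$,
$$\Pp\big(\|\xt-x\|^2\le(1-\eps)\Phi\;\big|\;\text{seed and data}\big)\le\frac{2\max_j\gamma_j}{\eps^2\Phi}.$$
\end{proposition}

\begin{proof}
The likelihood is proportional to $\exp(-\frac12\sum_i(Y_i-(Kx,\psi_i))^2)$, and the $\psi_i$ are functions of the seed and the data. Hence the posterior is Gaussian with covariance $\Sigma=(\mathrm{diag}(\gamma_j^{-1})+A)^{-1}$, where $A$ is positive semidefinite and $A_{jj}=\sigma_j^2M_j$. Thus $\|\Sigma\|\le\max_j\gamma_j$, and $\Sigma_{jj}\ge1/(\Sigma^{-1})_{jj}$ gives $\mathrm{tr}\,\Sigma\ge\Phi$. By Anderson's inequality \cite{anderson}, a ball of given radius has the largest Gaussian measure when it is centered at the mean. For $G\sim\mathcal N(0,\Sigma)$ the probability in question is therefore at most
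$$\Pp\big(\|G\|^2\le(1-\eps)\,\mathrm{tr}\,\Sigma\big)\le\frac{2\,\mathrm{tr}\,\Sigma^2}{\eps^2(\mathrm{tr}\,\Sigma)^2}\le\frac{2\|\Sigma\|}{\eps^2\Phi}.\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Part (b) is Proposition \ref{prop:two} with $z_j=V_j$. We deduce part (a) from Theorem \ref{th2}, which is proved in the next subsection.

Put $e_k:=(\sigma_kV_k)^{-1}$. By \eqref{cond} there is a nondecreasing sequence $2\le h_k\to\infty$ with $\sum_kh_k^2e_k^2<\infty$. We split $\N$ into consecutive intervals with natural weights. The interval which starts at $k$ ends at the first $l\ge k$ with $V_l-V_{k-1}\ge V_l/h_k$. For $j$ in this block we have $w_b\ge V_j/h_j$, so
$$\sum_bD_b^{-1}=\sum_b\sum_{j\in B_b}(\sigma_jw_b)^{-2}\le\sum_jh_j^2e_j^2<\infty.$$
By minimality of $l$,
$$V_{k-1}\ge(1-1/h_k)V_{l-1}=(1-1/h_k)(1-e_l)V_l.$$
Let $j^+$ be the last index of the block containing $j$. Then $V_{j^+}/V_j\to1$, so for every $\eps>0$ there is $C_\eps$ with $V_{j^+}\le(1+\eps)V_j+C_\eps$ for all $j$.

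Take a filter $(\lambda_j)$ for which the expression in \eqref{Rfil} is finite, so that $\lambda_j\to0$. Let $\bar\lambda_b$ be its value at the first index of $B_b$. Passing to $\bar\lambda$ does not increase the approximation error, and summation by parts gives
$$\sum_b\bar\lambda_bw_b=\sum_j(\lambda_j-\lambda_{j+1})V_{j^+}\le(1+\eps)\sum_j\frac{\lambda_j}{\sigma_j}+C_\eps.$$
Hence $R_n(x)\le(1+\eps)^3R_n^{fil}(x)+C_\eps'/n$ for all $x$, $n$ and $\eps$. Theorem \ref{th2}(a), applied with $\Gamma_n/2$, yields \eqref{upper}.

\subsection{Proof of Theorem \ref{th2}}

Part (b) is Proposition \ref{prop:two} with $z_j=w_b$ for $j\in B_b$. For part (a) we first keep the parameter $\eps$ of the method fixed and let $\|x\|\le\rho$. In this subsection $C$ denotes absolute constants. We always assume $n\ge n_0(\eps,\rho)$, where $n_0$ depends neither on $x$ nor on the noise distribution. By \eqref{b0} and $\Delta_b\le D_b$,
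\begin{equation}\label{flat}
\max_{j\in B_b}\sigma_j^{-1}\le\sqrt{c_b}\le\eps^{10}w_b\qquad\text{for }b>b_0.
\end{equation}

The statistic $U_b(\tau)$ needs at most $2w_b/\tau+2w_b$ measurements. The errors $\xi_j'=x_j'-x_j$ and $\xi_j''=x_j''-x_j$ are independent and centered, with variance at most $\tau/\sigma_j$. With $L_b:=\sum_{j\in B_b}x_j(\xi_j'+\xi_j'')$ and $Q_b:=\sum_{j\in B_b}\xi_j'\xi_j''$, which are centered and uncorrelated, we obtain
\begin{equation}\label{U}
U_b(\tau)=E_b+L_b+Q_b,\qquad\E L_b^2\le2\tau\sqrt{c_b}\,E_b,\qquad\E Q_b^2\le\tau^2c_b.
\end{equation}

We first analyze a single test. The essential point is that no logarithm appears in (ii).

\begin{proposition}\label{prop:test}
The test $(b,W)$ has the following properties.
\begin{enumerate}
\item[(i)] It uses at most $CN\pi\log(4/\pi)$ measurements.
\item[(ii)] If $E_b\le\theta$, it uses at most $CN\pi$ measurements in expectation and flags $b$ with probability at most $\pi$.
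\item[(iii)] If $E_b\ge1024\,\theta$, it flags $b$ with probability at least $1-2^{-7}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We claim that a trial uses at most $4N\pi$ measurements, and that it shows a discrepancy with probability at most $1/32$ in case (ii) and at least $1/8$ in case (iii).

In variant I we have $N\pi\ge N/W\ge1$, which gives the cost. Moreover $U=(G+\zeta)^2$, where $G=\sum_{j\in B_b}g_jx_j$ and $\zeta$ is independent of $G$ and centered, with $\E\zeta^2\le c_b/(N\pi)=\theta$. In case (ii) we get $\E U\le2\theta$ and apply Markov's inequality. In case (iii) we use $\E G^4\le3E_b^2$ and the Paley--Zygmund inequality. They show that $|G|\ge\sqrt{E_b}/2\ge16\sqrt\theta$ with probability at least $3/16$. Independently, $|\zeta|<8\sqrt\theta$ with probability at least $63/64$. The product of these numbers exceeds $1/8$.

In variant II the cost is at most $2N\pi+2w_b$, and $w_b\le N\pi$ because $W\Delta_b\le W^{3/2}\le N$. By \eqref{U}, $U$ has mean $E_b$ and variance at most $2\theta E_b+\theta^2$. Chebyshev's inequality bounds $\Pp(U>64\theta)$ by $3/63^2$ in case (ii), and $\Pp(U\le64\theta)$ by $12\theta/E_b\le12/1024$ in case (iii). This proves the claim, and (i) follows.

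Let $I$ be the indicator of a discrepancy. Hoeffding's lemma states that $\E e^{z(I-\E I)}\le e^{z^2/8}$ for real $z$. In case (ii) we take $z=1/8$ and find, for the unstopped walk,
$$\Pp(T_i>-10)\le e^{10/8}\,\E e^{T_i/8}\le4e^{-i/512}.$$
Summing over $i$ bounds the expected number of trials, and $i=\lceil512\log(4/\pi)\rceil$ bounds the probability of a flag. In case (iii) the choice $z=-1/2$ shows that $e^{-T_i/2}$ is a supermartingale. By the maximal inequality it reaches $e^5$ with probability at most $e^{-5}<2^{-7}$.
\end{proof}

Put $R:=R_n(x)+1/n\le\rho^2+1$, and fix $\lambda^*$ for which the expression in \eqref{Rn} is at most $R$. Define
$$F(\lambda,E):=\sum_{b>b_0}(1-\lambda_b)^2E_b+\frac1n\Big(\sum_{b>b_0}\lambda_bw_b\Big)^2,$$
so that $F(\lambda^*,E)\le R$. The next proposition states that the set $S$ from step 1 is small and yet contains almost everything the oracle needs.

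\begin{proposition}\label{prop:screen}
Let $\lambda_b^S:=\lambda_b^*\chi_{\{b\in S\}}$. With probability at least $1-C\eps$,
\begin{equation}\label{screen}
w(S)\le8\sqrt{NR}\qquad\text{and}\qquad F(\lambda^S,E)\le(1+C\eps)R.
\end{equation}
\end{proposition}

\begin{proof}
Let $W_*:=\sqrt{NR}\ge1$ and let $W_0$ be the power of two in $[4W_*,8W_*)$. It is a level for $n\ge n_0$. Consider
$$H:=\{b>b_0:E_b>W_0w_b/N\}.$$
The blocks with $\lambda^*_b\ge1/2$ have total weight at most $2\sqrt{nR}\le2W_*$. The remaining blocks of $H$ satisfy $\sum E_b\le4R$, so their total weight is at most $4NR/W_0\le W_*$. Hence $w(H)<W_0$.

Every test uses fresh signs and fresh noise. We may therefore realize all tests $(b,W)$ with $b>b_0$ and $W\ge\max(W_0,w_b)$ independently in advance, whether or not the method calls them. Let $\Omega$ be the event that none of them flags a block outside $H$ and that together they use at most $\eps n/2$ measurements.

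For $b\notin H$, Proposition \ref{prop:test}(ii) applies to all these tests, and
$$\sum_{b>b_0}\sum_{W\ge w_b}\frac{w_b}{W\Delta_b}\le2\sum_{b>b_0}\Delta_b^{-1}\le2\eps^{20}.$$
For $b\in H$ we use Proposition \ref{prop:test}(i). Since $\Delta_b^{-1}\log\Delta_b\le\Delta_b^{-1/2}\le\eps^{10}$,
$$\pi\log\frac4\pi\le\frac1{\Delta_b}\,\frac{w_b}W\log\frac{4W}{w_b}+\eps^{10}\frac{w_b}W.$$
The sum of this over $b\in H$ and $W\ge\max(W_0,w_b)$ is at most $C\eps^{20}+2\eps^{10}w(H)/W_0$. So the expected total number of measurements is at most $CN\eps^{10}=C\eps^4n$. The union bound and Markov's inequality give $\Pp(\Omega)\ge1-C\eps^3$.

On $\Omega$ we have $S\subset H$ as long as $W\ge W_0$. Neither stopping criterion is then met, and step 1 completes all levels $W\ge W_0$. At a level $W\le W_0/2$ a test is started only if $w(S)\le W$, and afterwards $w(S)\le2W$. Thus the final set satisfies $w(S)\le W_0$ on $\Omega$, which is the first assertion.

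It remains to bound the blocks which are missed. For $b>b_0$ let $W_b$ be the smallest power of two which is at least $\max(W_0,w_b)$, and let $\theta_b:=W_bw_b/N$. We show that
\begin{equation}\label{miss}
E_b\,\Pp(\{b\notin S\}\cap\Omega)\le1024\,\theta_b.
\end{equation}
Let $l$ be the number of integers $i\ge0$ with $2^iW_b\le N^{2/3}$ and $1024\cdot2^i\theta_b\le E_b$. On $\{b\notin S\}\cap\Omega$ none of the corresponding tests $(b,2^iW_b)$ flags $b$. By Proposition \ref{prop:test}(iii) this has probability at most $2^{-7l}$. If $1024\cdot2^l\theta_b>E_b$, then \eqref{miss} follows. Otherwise $2^lW_b>N^{2/3}$ and $\rho^2\ge E_b\ge w_b^2/N$. In that case $W_b\le8(\rho+1)\sqrt N$, and for $n\ge n_0$
$$E_b2^{-7l}\le\rho^2\,8^7(\rho+1)^7N^{-7/6}\le1/N\le\theta_b.$$
This proves \eqref{miss}.

The set $S^*:=\{b>b_0:\lambda_b^*\ge\eps\}$ has weight at most $\sqrt{nR}/\eps=\eps^2W_*$. Since $W_b\le8W_*+2w_b$,
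$$\sum_{b\in S^*}\theta_b\le\frac{8W_*w(S^*)+2w(S^*)^2}N\le10\eps^2R.$$
By \eqref{miss} and Markov's inequality, with probability at least $1-C\eps$ both $\Omega$ and $\sum_{b\in S^*\setminus S}E_b\le\eps R$ hold. For $b>b_0$ outside $S^*$ we have $E_b\le(1-\eps)^{-2}(1-\lambda_b^*)^2E_b$. On this event, therefore,
$$F(\lambda^S,E)\le(1-\eps)^{-2}F(\lambda^*,E)+\eps R.\qedhere$$
\end{proof}

Next we show that step 2 finds an almost optimal filter, and with it an almost optimal allocation.

\begin{proposition}\label{prop:plug}
Conditionally on any outcome of step 1 which satisfies \eqref{screen}, we have $F(\tilde\lambda,E)\le(1+C\eps)R$ with probability at least $1-C\eps$.
\end{proposition}

\begin{proof}
We may assume $S\ne\emptyset$. For $b\in S$, \eqref{U} gives
$$|\tilde E_b-E_b|\le\eps E_b+\eta_b,\qquad\eta_b:=\frac{L_b^2}{4\eps E_b}+|Q_b|,\qquad\E\eta_b\le\frac{\tau\sqrt{c_b}}\eps,$$
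where the first term of $\eta_b$ is zero if $E_b=0$. By \eqref{flat} and \eqref{screen},
$$\E\sum_{b\in S}\eta_b\le\frac{\eps^8w(S)^2}n\le64\eps^2R.$$
So $\sum_{b\in S}\eta_b\le\eps R$ with probability at least $1-64\eps$. Put $\tilde E_b:=E_b$ for $b\notin S$. Then $\tilde\lambda$ minimizes $F(\cdot,\tilde E)$ among the filters supported in $S$, and on the above event
$$(1-\eps)F(\tilde\lambda,E)\le F(\tilde\lambda,\tilde E)+\eps R\le F(\lambda^S,\tilde E)+\eps R\le(1+\eps)F(\lambda^S,E)+2\eps R.\qedhere$$
\end{proof}

We can now complete the proof of Theorem \ref{th2}(a). Condition on an outcome of steps 1 and 2 for which \eqref{screen} holds and $F:=F(\tilde\lambda,E)\le(1+C\eps)R$. The three steps together need at most
$$\eps n+\big(2\eps n+2w(S)\big)+\big((1-5\eps)n+w(S)+\eps n+|J_0|\big)$$
measurements. As $w(S)\le8\eps^{-3}\sqrt{(\rho^2+1)n}$, this is at most $n$ for $n\ge n_0$, so the method is not interrupted.

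For $j\in B_b$ with $b>b_0$ write $\xt_j-x_j=s_j\zeta_j-\beta_j$. Here $\beta_j=(1-\tilde\lambda_b)x_j$ and $s_j^2=\tilde\lambda_b^2/(\sigma_j^2n_j)$, with $s_j=0$ if $\tilde\lambda_b=0$. The $\zeta_j$ are independent, and each is distributed like $\zeta^{(m)}:=m^{-1/2}\sum_{i\le m}Z_i$ for some $m$. We have $F=\sum_j\beta_j^2+nt^2$ and $s_j^2\le\tilde\lambda_bt/((1-5\eps)\sigma_j)$. Together with \eqref{flat} this gives
$$\sum_js_j^2\le\frac{nt^2}{1-5\eps}\le2F,\qquad\max_js_j^2\le2\eps^{10}F.$$
Consequently
$$\sum_{j\notin J_0}(\xt_j-x_j)^2\le\frac F{1-5\eps}+\Xi,\qquad\Xi:=\sum_js_j^2(\zeta_j^2-1)-2\sum_js_j\beta_j\zeta_j.$$
The variables $(\zeta^{(m)})^2$ have mean one and converge in distribution to a variable with mean one. They are therefore uniformly integrable, that is,
$$\omega(T):=\sup_m\E\big((\zeta^{(m)})^2-T\big)_+\to0\qquad\text{as }T\to\infty.$$
We split $\zeta_j^2=\min(\zeta_j^2,T)+(\zeta_j^2-T)_+$, where the first part has variance at most $T$. For $T=\eps^{-2}$ and $\bar\eps:=\eps+\omega(\eps^{-2})^{1/2}\le2$ we get
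$$\E|\Xi|\le\Big(T\sum_js_j^4\Big)^{1/2}+2\omega(T)\sum_js_j^2+2\Big(\sum_js_j^2\beta_j^2\Big)^{1/2}\le C\bar\eps^2F.$$
Thus $|\Xi|\le\bar\eps F$ with probability at least $1-C\bar\eps$. Finally,
$$\E\sum_{j\in J_0}(\xt_j-x_j)^2\le\frac{|J_0|}{\eps n}\sum_{j\in J_0}\sigma_j^{-2}.$$
One more use of Markov's inequality, together with Propositions \ref{prop:screen} and \ref{prop:plug}, shows that
$$\sup_{\|x\|\le\rho}\Pp_x\Big(\|\xt-x\|^2>(1+C\bar\eps)R_n(x)+\frac{C_\eps}n\Big)\le C\bar\eps\qquad\text{for }n\ge n_0(\eps,\rho),$$
where $C_\eps$ depends neither on $\rho$ nor on the noise distribution. Now let $\eps_n\to0$ so slowly that eventually $n\ge n_0(\eps_n,1/\eps_n)$ and $C_{\eps_n}\le\Gamma_n$. For every noise distribution $\bar\eps_n\to0$, and the assertion follows.

\subsection{Proof of Theorem \ref{th3}}

Let $\eps\le1/12$ and $x\ne0$. By continuity and monotonicity there is a unique $t>0$ with
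$$nt=\sum_bw_b(1-tw_b/E_b)_+,$$
where terms with $E_b=0$ are zero. The sum has finitely many nonzero terms, locally uniformly in $t>0$. Put $Q:=\sum_b\min(E_b,tw_b)$. Then $nt^2\le Q$, and inserting $\lambda_b=(1-tw_b/E_b)_+$ into \eqref{Rn} gives $R_n(x)\le Q$.

Define $f_b(E):=E$ for $E\le tw_b$ and $f_b(E):=2tw_b-t^2w_b^2/E$ otherwise. Then $f_b(E)\le\min(E,2tw_b)$ and $\sum_bf_b(E_b)=Q+nt^2$. Moreover,
\begin{equation}\label{dual}
\Big(\frac1E+\frac M{w_b^2}\Big)^{-1}\ge f_b(E)-t^2M\qquad\text{for }E>0,\ M\ge0.
\end{equation}
This follows from $1/(1+z)\ge1-z$ if $E\le tw_b$, and from $1/z+t^2w_b^2z\ge2tw_b$ otherwise.

Choose $b_0$ such that $\sum_{b>b_0}|B_b|^{-1}\le\eps^4$ and such that the singular values vary by at most a factor $1+\eps$ on each later block. Put $\bar w:=\sum_{b\le b_0}w_b$ and $C_\eps:=\bar w^2/\eps^2$. If $Q\le C_\eps/n$ there is nothing to prove. Otherwise
$$2t\bar w\le\eps nt^2+\frac{\bar w^2}{\eps n}\le2\eps Q.$$
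Choose $b_1$ with $\sum_{b>b_1}E_b\le\eps Q$. Let $I:=\{b_0<b\le b_1:E_b>0\}$ and $\bar E_b:=\min(E_b,tw_b/\eps)$. Since $f_b(\bar E_b)\ge f_b(E_b)-\eps\min(E_b,tw_b)$,
\begin{equation}\label{sumf}
\sum_{b\in I}f_b(\bar E_b)\ge(1-4\eps)Q+nt^2.
\end{equation}

We draw $x'$ from the prior of Proposition \ref{prop:gauss} with $\gamma_j=(1-\eps)\bar E_b/|B_b|\le\eps^3Q$ for $j\in B_b$ and $b\in I$. By Chebyshev's inequality,
$$\Pp(x'\notin\Theta(x))\le\sum_{b\in I}\frac2{\eps^2|B_b|}\le2\eps^2.$$
Let $M(b):=\sum_{j\in B_b}M_j$. On $B_b$ we have $\sigma_j\le(1+\eps)|B_b|/w_b$. Jensen's inequality, \eqref{dual} and \eqref{sumf} show that, for every realization of the design,
$$\Phi\ge\sum_{b\in I}\Big(\frac1{(1-\eps)\bar E_b}+\frac{(1+\eps)^2M(b)}{w_b^2}\Big)^{-1}\ge(1-2\eps)\Big(\sum_{b\in I}f_b(\bar E_b)-nt^2\Big)\ge(1-6\eps)Q.$$
By Proposition \ref{prop:gauss}, $\|\xt-x'\|^2\ge(1-7\eps)Q$ with probability at least $1-4\eps$. With probability at least $1-5\eps$ this holds together with $x'\in\Theta(x)$. The supremum over $\Theta(x)$ is at least this average, and it remains to rename $\eps$.

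\subsection{Proof of Theorem \ref{th4}}

We take $B_b=\{j:b^4\le j<(b+1)^4\}$ with natural weights. Then $D_b\sim|B_b|\sim4b^3$, so variant II of Theorem \ref{th2} and Theorem \ref{th3} both apply. Put
$$\kappa:=\int_0^1z^{q/2}(1-z^{s/2})\,dz=\frac{2s}{\mu(\mu+s)},\qquad k:=\Big(\frac{s\rho^2n}{\mu\kappa^2}\Big)^{\frac1{\mu+s}},\qquad t:=\frac{\kappa k^{\mu/2}}n.$$
A direct calculation gives $r_n^2=\rho^2k^{-s}+nt^2=2tk^{\mu/2}/\mu$.

For (a) let $\lambda_b:=(1-(b^4/k)^{s/2})_+$. For $j\in B_b$ we have $(1-\lambda_b)^2\le(j/k)^s$. So the approximation error on $\X_{\nu,\rho}=\{\sum_jj^sx_j^2\le\rho^2\}$ is at most $\rho^2k^{-s}$. Convergence of Riemann sums gives $\sum_b\lambda_bw_b=(1+o(1))\kappa k^{\mu/2}$, uniformly in $\nu\in[\nu_0,\nu_1]$. Hence $R_n(x)\le(1+o(1))r_n^2$ uniformly, and Theorem \ref{th2} with $\Gamma_n=\log n$ proves (a).

For (b) let $l_b$ be the last index of $B_b$. Let $x$ be supported on the indices $l_b\le k$, with $E_b=tw_b(k/l_b)^{s/2}$. Then
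$$\sum_{l_b\le k}l_b^sE_b=(1+o(1))\frac{2tk^{s+\mu/2}}{\mu+s}=(1+o(1))\rho^2,$$
so that $\Theta(\vartheta_nx)\subset\X_{\nu,\rho}$ for some $\vartheta_n\le1$ with $\vartheta_n\to1$. The inequalities $y^2/n\ge2ty-nt^2$ and $(1-\lambda)^2E+2t\lambda w\ge2tw-t^2w^2/E$ yield
$$R_n(x)\ge t\sum_{l_b\le k}w_b+t\sum_{l_b\le k}w_b\big(1-(l_b/k)^{s/2}\big)-nt^2=(1+o(1))r_n^2.$$
Since $R_n(\vartheta_nx)\ge\vartheta_n^2R_n(x)$ and $nr_n^2\to\infty$, Theorem \ref{th3} proves (b).

For (c) fix $\nu_0<\nu'<\nu''<\nu_1$. There are $L\asymp\log n$ powers of two $m$ between $n^{1/(\mu+q\nu'')}$ and $n^{1/(\mu+q\nu')}$. For a fixed design the law of $(M_j)$ does not depend on $x$. So one of the disjoint sets $J=\{m+1,\dots,2m\}$ satisfies $\E\sum_{j\in J}M_j\le n/L$, and then $\sum_{j\in J}M_j\le4n/L$ with probability at least $3/4$. Put $w:=\sum_{j\in J}\sigma_j^{-1}\asymp m^{\mu/2}$ and $E:=Lw^2/n$, and use the prior with $\gamma_j=E/(2m)$ on $J$. As $\sigma_j\le2^{q/2}m/w$ on $J$, Jensen's inequality gives on this event
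$$\Phi\ge\Big(\frac2E+\frac{2^{q+2}n}{Lw^2}\Big)^{-1}=\frac E{2+2^{q+2}}.$$
Furthermore $\Pp(\|x\|^2>E)\le2/m$. We apply Proposition \ref{prop:gauss} with $\eps=1/2$. For $n$ large it provides an $x$ supported on $J$ with $\|x\|^2\le E$ and
$$\Pp_x\Big(\|\xt-x\|^2\ge\frac E{4+2^{q+3}}\Big)\ge\frac12.$$
Define $\nu$ by $(2m)^{q\nu}E=\rho^2$, so that $x\in\X_{\nu,\rho}$. Then $\mu+q\nu=\log n/\log m+o(1)$, whence $\nu\in[\nu_0,\nu_1]$ for $n$ large. Finally $m^{\mu+s}\asymp n/\log n$ and $E\asymp m^{-s}\asymp(\log n)^{s/(\mu+s)}r_n^2$, which proves (c).

\subsection{Proof of Theorem \ref{th5}}

We take $B_j=\{j\}$ and $w_j=\sigma_j^{-1}\min(j^{(1+\alpha)/2},\sigma_j^{-1})$. This is a weighted partition with $D_j=\min(j^{1+\alpha},e^{aj})$, so Theorem \ref{th2}(a) applies, and we use $\Gamma_n=\log n$. For all $k\ge1$,
$$R_n(x)\le\sum_{j>k}x_j^2+C_a\frac{k^{1+\alpha}e^{ak}}n.$$
On $\X^{\log}_{p,\rho}$ the first term is at most $\rho^2(ak)^{-p}$. The choice $k=\lfloor(\log n-(p+2+\alpha)\log\log n)/a\rfloor$ gives $R_n(x)\le(1+o(1))\rho^2(\log n)^{-p}$ and hence \eqref{exp1}. On $\X_{\nu,\rho}$ the first term is at most $\rho^2e^{-a\nu k}$, and a choice with $e^{a(\nu+1)k}\asymp n/(\log n)^{1+\alpha}$ gives \eqref{exp2}.

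For the first lower bound let $k=\lceil(\log n+\log\log n)/a\rceil$ and $h=\rho(ak)^{-p/2}$. Both $hv_k$ and $-hv_k$ lie in $\X^{\log}_{p,\rho}$. By \eqref{tv} the total variation distance between their laws is at most $h\sigma_k\sqrt n\to0$. So for one of them the squared error is at least $h^2=(1+o(1))\rho^2(\log n)^{-p}$ with probability at least $1/2-o(1)$.

For the second lower bound fix $\nu_0<\nu'<\nu''<\nu_1$ and let
$$J:=\Big\{j\in\N:\frac{\log n}{a(\nu''+1)}\le j\le\frac{\log n}{a(\nu'+1)}\Big\},\qquad|J|\asymp\log n.$$
Some $j\in J$ satisfies $\E_0M_j\le n/|J|$. Let $h>0$ be given by $h^2=|J|/(4n\sigma_j^2)$, and define $\nu$ by $h=\rho\sigma_j^\nu$. Then $a(\nu+1)j=\log n+O(\log\log n)$, so $\nu\in[\nu_0,\nu_1]$ for $n$ large. Moreover $h^2\asymp(\log n/n)^{\nu/(\nu+1)}$, with constants that do not depend on the method. Both $0$ and $hv_j$ lie in $\X_{\nu,\rho}$, and by \eqref{tv} their laws have total variation distance at most $1/4$. For one of them the squared error is therefore at least $h^2/4$ with probability at least $3/8$. This completes the proof of Theorem \ref{th5}.

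\end{document}
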